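# MeritFed Can Be Analyzed One Friend at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

MeritFed is a Federated Learning method that chooses its aggregation weights to minimize the loss of a target client. Tupitsa, Horváth, Takáč and Gorbunov proved that it converges as fast as SGD run on the clients who share the target distribution, up to the error made in choosing the weights. Their proof, like the classical analysis of minibatch SGD, computes a bound on the second moment of an averaged gradient. We give a proof without that computation. It takes an exact gradient step and then adds the clients' errors one at a time, bounding the cost of each by smoothness. Both the non-convex and the Polyak–Łojasiewicz guarantees follow, with twice the original stepsize range and half the original noise term.

## 1 Introduction

In Federated Learning (FL), a client can train its model with gradients computed by other clients. Gradients from clients with the same data distribution reduce the noise, while the rest may be useless or harmful. The MeritFed method of Tupitsa et al. (2024) benefits from the first group without being told who belongs to it.

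**Linear speed-up.** The main theorem of that paper says that $G$ such clients divide the noise term by $G$. The usual derivation averages their gradients and applies smoothness to the resulting step. It then takes the average apart again, first into signal and noise, and then into the contributions of individual clients.

**One client at a time.** Neither decomposition is needed. With stepsize $\gamma$ and variance $\sigma^2$, each client perturbs the exact gradient step by a centered vector of root-mean-square size at most $\gamma\sigma/G$. On an $L$-smooth function, this costs at most $\frac L2(\gamma\sigma/G)^2$ in expectation, *wherever the perturbation is applied*. Paying this cost $G$ times gives the speed-up.

### 1.1 Setup

There are $n$ clients, and client 1 wants to solve

$$\min_{x\in\mathbb R^d}\ f(x):=\mathbb E_{\xi\sim\mathcal D_1}[f_\xi(x)].\tag{1}$$

The function $f$ is differentiable, and $f^*:=\inf f$ is finite. If a minimizer $x^*$ exists, then $f^*=f(x^*)$. We number the clients so that those with distribution $\mathcal D_1$ form the set $\mathcal G=\{1,\dots,G\}$. The server does not know this set. Clients outside it may send arbitrary vectors.

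### 1.2 Contribution

- **A proof with fewer ingredients.** We prove Theorem 3.4 of Tupitsa et al. (2024) without Young's inequality, the bias–variance decomposition, or the formula for the variance of a sum. No squared norm is expanded, and no convergence result is quoted.

- **The full statement.** Both bounds are obtained for $\gamma\le 1/L$ instead of $\gamma\le 1/(2L)$, with the noise terms halved. These are the constants of the classical SGD analysis, so the simplification loses nothing against that route either.

### 1.3 Related work

**Adaptive aggregation.** The method and the theorem are due to Tupitsa et al. (2024). So is the first step of our proof, which compares the chosen weights with uniform weights on $\mathcal G$. We refer throughout to their arXiv text and have not examined the proofs in their later conference paper (Tupitsa et al., 2026). Moskvoretskii et al. (2024) use the same reference weights for other base optimizers. Kiselman and Levy (2026) choose weights by minimizing a convergence bound. In contrast to ours, their analysis goes through the second moment of the aggregated gradient.

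**Analysis of SGD.** The shortest earlier route to the theorem that we know combines the comparison step with the argument of Ghadimi and Lan (2013); see also Bottou et al. (2018). This argument remains the standard one, and Karimi et al. (2026, Appendix C) follow it in the Polyak–Łojasiewicz case. We keep its final step, which sums or unrolls a one-round inequality, but derive that inequality differently. Section 4 compares the derivations.

**Splitting and replacement.** Our proof combines two known ideas. The first is to separate an exact gradient step from the noise that follows it. Durmus et al. (2019) do this for Langevin Monte Carlo, and their Lemma 3 is the Gaussian case of inequality $(\star)$ below. Kleinberg et al. (2018) study SGD through the same intermediate point. Condat and Richtárik (2026, Proposition 3.4) treat the noise of convex SGD similarly, using the smoothness of an envelope.

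The second idea is to remove independent summands from a smooth function one at a time, which goes back to Lindeberg (1922). The version closest to ours is Nemirovski's moment bound for sums in $\ell_r$, presented by Dümbgen et al. (2010, Section 2.1). There the smooth function is a squared norm. Here it is the objective itself, which makes a moment bound for the sum unnecessary. We have not seen this combination used for MeritFed or minibatch SGD.

## 2 MeritFed: The Method and Its Accuracy

Let $g_i^t$ be the vector sent by client $i$ in round $t$. A server that knew $\mathcal G$ could move from $x^t$ to

$$x^t-\frac\gamma G\sum_{i\in\mathcal G}g_i^t.\tag{2}$$

MeritFed searches over a set that contains this point.

### 2.1 The Method

Write $\Delta_1^n$ for the probability simplex in $\mathbb R^n$, and put $\varphi_t(w):=f\big(x^t-\gamma\sum_{i=1}^n w_ig_i^t\big)$.

> **Algorithm 1: MeritFed** (Tupitsa et al., 2024). Fix $x^0\in\mathbb R^d$ and $\gamma>0$. For $t=0,1,\dots$:
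>
> 1. Broadcast $x^t$ and collect $g_1^t,\dots,g_n^t$.
> 2. Find an approximate minimizer $w^{t+1}$ of $\varphi_t$ over $\Delta_1^n$.
> 3. Set $x^{t+1}=x^t-\gamma\sum_{i=1}^n w_i^{t+1}g_i^t$.

### 2.2 Auxiliary Problem in Line 2

The solver in Line 2 may be randomized. As in the original analysis, it has *accuracy* $\delta\ge0$ if, in every round,

$$\mathbb E\big[f(x^{t+1})\mid x^t,\xi^t\big]\le\min_{w\in\Delta_1^n}\varphi_t(w)+\delta,\tag{3}$$

where $\xi^t$ collects the randomness behind the received vectors. We use nothing else about the solver.

## 3 Convergence Analysis

We work in the setting of Tupitsa et al. (2024), beginning with the noise.

**Assumption 3.1.** Given $x^t$, the vectors $g_i^t$, $i\in\mathcal G$, are independent and satisfy

$$\mathbb E[g_i^t\mid x^t]=\nabla f(x^t),\qquad \mathbb E\big[\|g_i^t-\nabla f(x^t)\|^2\mid x^t\big]\le\sigma^2.$$

Independent sampling is implicit in the original paper, whose proof drops the cross terms between clients. Appendix B shows that some such condition is necessary and that uncorrelated errors suffice.

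**Assumption 3.2.** There is $L>0$ such that, for all $u,h\in\mathbb R^d$,

$$f(u+h)\le f(u)+\langle\nabla f(u),h\rangle+\frac L2\|h\|^2.\tag{Lip}$$

The last assumption, the Polyak–Łojasiewicz condition, is needed only for the second bound.

**Assumption 3.3.** There is $\mu>0$ such that, for all $x\in\mathbb R^d$,

$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*).\tag{PL}$$

The complete proof of the following theorem is in Appendix A.

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, run MeritFed with accuracy $\delta$ and stepsize $0<\gamma\le1/L$. For every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{2(f(x^0)-f^*)}{T\gamma}+\frac{\sigma^2\gamma L}{G}+\frac{2\delta}{\gamma}.\tag{4}$$

*Under Assumption 3.3 as well,*

$$\mathbb Ef(x^T)-f^*\le(1-\gamma\mu)^T(f(x^0)-f^*)+\frac{\sigma^2\gamma L}{2\mu G}+\frac{\delta}{\gamma\mu}.\tag{5}$$

Restricting to $\gamma\le1/(2L)$ and doubling the two terms in $\sigma^2$ gives exactly the original theorem. The restatement in the appendix of Tupitsa et al. (2024) has $\delta T$ in place of $\delta$ in the second bound. Inequality (5) implies the stronger version in their main text.

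## 4 Comparison of the Proofs

All three arguments below first bound the expected loss at the point (2), and they finish in the same way. Fix $x=x^t$, drop the index $t$, and let $\bar g=\frac1G\sum_{i\in\mathcal G}g_i$.

**The classical proof.** This takes three computations, each of which averages a different kind of inner product:

$$\mathbb Ef(x-\gamma\bar g)\le f(x)-\gamma\|\nabla f(x)\|^2+\frac{L\gamma^2}{2}\,\mathbb E\|\bar g\|^2,\tag{6}$$

$$\mathbb E\|\bar g\|^2=\|\nabla f(x)\|^2+\mathbb E\|\bar g-\nabla f(x)\|^2,\tag{7}$$

$$\mathbb E\|\bar g-\nabla f(x)\|^2=\frac1{G^2}\sum_{i,j\in\mathcal G}\mathbb E\langle g_i-\nabla f(x),\,g_j-\nabla f(x)\rangle\le\frac{\sigma^2}{G}.\tag{8}$$

One then substitutes (8) into (7), substitutes (7) into (6), and collects the gradient terms.

**The original proof.** Tupitsa et al. (2024) follow the same plan, with $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ in place of (7). This accounts for both of their extra factors of two.

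**The present proof.** We average (Lip) over the error of a single client, and use it once more for a deterministic gradient step. Steps (7) and (8) disappear.

Step (8) is not being used in disguise. Our bound on the cost of the noise, the middle inequality of (10), holds word for word when (Lip) and Assumption 3.1 are stated in an arbitrary norm. In that generality the variance of an average need not decrease at all. For example, take the errors $\sigma s_ib_i$, where the $s_i$ are independent uniform signs and the $b_i$ are distinct coordinate vectors (Dümbgen et al., 2010, Example 1.1). Each error has $\ell_1$-norm $\sigma$, and so does their average.

## 5 Conclusion

In expected loss, a round of MeritFed is no worse than an exact gradient step, apart from a cost of $\delta$ for the solver and $\frac L2(\gamma\sigma/G)^2$ for each client in $\mathcal G$. Both convergence guarantees follow from this observation.

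The earlier proofs are already short, so the gain lies mainly in the two computations removed, and only modestly in length. In exchange, (Lip) is applied at $G+1$ base points instead of one, which the assumption permits. Like the original theorem, ours takes the accuracy $\delta$ as given and does not quantify the help available from clients outside $\mathcal G$.

## A Proof of Theorem 3.4

Apply (Lip) to a mean-zero random increment $e$, and then to a gradient step with $\gamma L\le1$. For all fixed $u,x\in\mathbb R^d$, this gives

$$\mathbb Ef(u+e)\le f(u)+\frac L2\,\mathbb E\|e\|^2,\tag{$\star$}$$

$$f(x-\gamma\nabla f(x))\le f(x)-\frac\gamma2\|\nabla f(x)\|^2.\tag{9}$$

**One round.** Condition on $x^t=x$, and write $\mathbb E_t$ for the conditional expectation. Put $y=x-\gamma\nabla f(x)$ and $e_i=\frac\gamma G(\nabla f(x)-g_i^t)$. The point (2) is then $y+e_1+\dots+e_G$, and

$$
\begin{aligned}
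\mathbb E_tf(x^{t+1})-\delta
&\le\mathbb E_tf(y+e_1+\dots+e_G)\\
&\le f(y)+G\cdot\frac L2\Big(\frac{\gamma\sigma}{G}\Big)^2\\
&\le f(x)-\frac\gamma2\|\nabla f(x)\|^2+\frac{L\gamma^2\sigma^2}{2G}.
\end{aligned}\tag{10}
$$

The first line is (3), tested at the uniform weights on $\mathcal G$. The second integrates out $e_G,\dots,e_1$ in turn, using $(\star)$ with $e=e_k$ and $u=y+e_1+\dots+e_{k-1}$. We may integrate one variable at a time because the $e_i$ are independent and $f$ is bounded below. The third line is (9).

**All rounds.** Let $r_t=\mathbb Ef(x^t)-f^*\ge0$ and $\varepsilon=\delta+\frac{L\gamma^2\sigma^2}{2G}$. Taking expectations in (10) gives

$$r_{t+1}+\frac\gamma2\,\mathbb E\|\nabla f(x^t)\|^2\le r_t+\varepsilon,\tag{11}$$

so all these quantities are finite by induction. Summing over $t<T$ and dividing by $\gamma T/2$ proves (4).

Now assume (PL). If $f$ is constant, (5) is trivial. Otherwise, at a point with $f(x)>f^*$, (9) and (PL) give $0\le(1-\gamma\mu)(f(x)-f^*)$, so $1-\gamma\mu\ge0$. By (11) and (PL), $r_{t+1}\le(1-\gamma\mu)r_t+\varepsilon$. Induction yields $r_T\le(1-\gamma\mu)^Tr_0+\varepsilon/(\gamma\mu)$, which is (5). $\qquad\blacksquare$

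## B Additional Remarks on Independence

These remarks are not used in Appendix A.

**Some condition is necessary.** Let $d=1$, $f(x)=x^2/2$, $L=1$, $\gamma=1/2$, $x^0=0$ and $n=G$. Suppose that every client sends $x^t+s_t$, where $s_t$ is a fresh uniform sign shared by all clients. Each gradient is unbiased with $\sigma=1$. All weights give the same step, so $\delta=0$. For $T=2$, the left side of (4) equals $1/8$, whereas the original bound equals $1/G$. Hence, with no restriction on dependence, even the original bound fails for $G>8$.

**Uncorrelated errors suffice.** Suppose that independence is weakened to $\mathbb E_t\langle e_i,e_j\rangle=0$ for $i\ne j$, which is what the original computation uses. This hypothesis gives $\mathbb E_t\|e_1+\dots+e_G\|^2\le\gamma^2\sigma^2/G$. A single application of $(\star)$, with $u=y$ and $e=e_1+\dots+e_G$, then yields the middle inequality of (10). The rest of the proof is unchanged.
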